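\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\sign}{\mathop{\rm sign}}
\newcommand{\eg}{\epsilon_g}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{A short proof of the large-network learning laws\\
of the AR-Hebb rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"uhn and Stamatescu found that a perceptron which is told only its average
error over $L$ patterns can learn by a two step Hebbian rule, with an exponent
that depends on the ratio $\lambda$ of the two learning rates. We give an
elementary proof, for unbiased patterns in the thermodynamic limit and for any
starting point not collinear with the teacher. The squared tangent of the angle
between pupil and teacher obeys an exact relaxation equation. For $\lambda>0$,
one integrating factor gives all three asymptotic laws, with remainders, on
every trajectory that learns. The same equation shows that every other
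trajectory tends to a fixed point, and it identifies the fixed points with the
roots of one concave function.
\end{abstract}

\section{Introduction}

A learner is often judged on a whole series of decisions and never told which
of them were wrong. The association/reinforcement (AR) Hebb rule is a very
primitive response to this situation. The learner strengthens each association
it makes, and afterwards weakens all of them in proportion to its average
error. One would like the reason for the success of such a rule to be as
elementary as the rule itself.

After the simulations of \cite{sta}, K\"uhn and Stamatescu \cite{ks} analysed
the rule for large perceptrons. They obtained two flow equations by Gaussian
integration, truncated them to leading order, and solved the truncated system.
This gave a generalization error that decays with a non-universal exponent. By
numerical integration they also found two fixed points, which decide whether
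the asymptotic regime is reached at all. The later papers \cite{bks,ks2} extend
the model and rely on the same analysis for unbiased patterns. Related flow
equations for episodic rewards appear in \cite{rl}. We know of no other
derivation of the results of \cite{ks}.

Our argument starts by splitting the update into a Hebb term for the pupil's
own answer and a Hebb term for the teacher's. The averages can then be read
off. The mean of the first term only stretches the weight vector, so it drops
out of the equation for $\tan^2\theta$, where $\theta$ is the angle between
pupil and teacher. That equation can be integrated as it stands, and there is
no truncation to justify. It also replaces the numerical study of the fixed
points by a concavity argument and a Lyapunov function.

The tools are classical. Resolving the weights along and across the teacher is
customary for the Hebb rule, whose learning curve is due to Vallet \cite{val}.
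The Lyapunov function has the form used for predator--prey systems by Hsu and
by Harrison \cite{hsu,har}. The passage to the thermodynamic limit follows the
scheme of Reents and Urbanczik \cite{ru}.

Section 2 recalls the rule, section 3 states the results, section 4 proves
them, and section 5 sums up. The thermodynamic limit itself, which \cite{ks}
takes over from standard practice, is justified in an appendix.

\section{The learning rule}

A pupil with weights ${\bf J}\in\mathbb R^N$ and a teacher with weights
${\bf B}$, ${\bf B}^2=N$, answer a pattern $\bxi$ with
$s=\sign({\bf J}\cdot\bxi)$ and $t=\sign({\bf B}\cdot\bxi)$, where $\sign 0=1$.
The patterns are independent and uniform on $\{\pm1\}^N$. A training period
consists of $L$ patterns $\bxi^1,\dots,\bxi^L$ and has two parts, with rates
$a_1\ge0$ and $a_2>0$:
\begin{itemize}
\item[I.] {\it Association.} After each answer $s_l$ the pupil adds
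$a_1s_l\bxi^l/\sqrt N$ to ${\bf J}$.
\item[II.] {\it Reinforcement.} At the end it is told the fraction $e$ of its
answers that were wrong, and subtracts $a_2e\sum_l s_l\bxi^l/\sqrt N$.
\end{itemize}
We divide ${\bf J}$ by $a_2$ and put $\lambda=a_1/a_2$. One period then changes
the weights by
\begin{equation}\label{step}
\Delta{\bf J}=\frac1{\sqrt N}\sum_{l=1}^L w_l\,\bxi^l,\qquad
w_l=(\lambda-e)s_l .
\end{equation}
The overlaps, the generalization error and the time after $q$ periods are
\[
R=\frac{{\bf B}\cdot{\bf J}}N,\qquad Q=\frac{{\bf J}^2}N,\qquad
\pi\eg=\theta=\arccos\frac R{\sqrt Q},\qquad \alpha=\frac{qL}N .
\]
As in \cite{ks}, we let $N\to\infty$ at fixed $L$ before letting
$\alpha\to\infty$. The overlaps then follow the {\it coarse grained flow}
\begin{equation}\label{flow}
R'=\langle w_1h_B^1\rangle,\qquad
Q'=2\langle w_1h_J^1\rangle+\langle w_1^2\rangle ,
\end{equation}
where a prime denotes $d/d\alpha$. Here $s_l=\sign h_J^l$ and
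$t_l=\sign h_B^l$, and the $L$ pairs of fields $(h_J^l,h_B^l)$ are independent
centred Gaussians with variances $Q$ and $1$ and covariance $R$.

\section{Results}

We say that a trajectory of (\ref{flow}) {\it learns} if $\eg\to0$. Define
\begin{equation}\label{Lam}
\Lambda(\theta)=\Big(1-\frac1L\Big)\frac\theta\pi-\frac{\sec\theta-1}{2L},
\qquad 0\le\theta<\frac\pi2 .
\end{equation}
This function is strictly concave, vanishes at $0$ and tends to $-\infty$ at
$\pi/2$. Its maximum $\lambda_*<1/2$ is attained at the angle $\theta_*$ given
by $\sin\theta_*/\cos^2\theta_*=2(L-1)/\pi$. It is positive exactly when
$L\ge2$.

\medskip\noindent{\bf Theorem.} {\it Let $L\ge1$ and $\lambda\ge0$. Every
trajectory of (\ref{flow}) that starts with $Q>0$ and $0<\eg<1$ exists for all
$\alpha\ge0$, and it either learns or converges to a fixed point.
\begin{itemize}
\item[a)] Let $\lambda>0$, $\nu=1/(\lambda L)$ and
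$0<\delta<\frac12\min(1,\nu)$. On every trajectory that learns,
\begin{align}
\eg^2&=\frac{1}{2\pi(\nu-1)}\,\alpha^{-1}+C\alpha^{-\nu}+O(\alpha^{-3\delta})
&&(\nu\ne1),\label{law1}\\
\eg^2&=\Big(\frac{\ln\alpha}{2\pi}+C\Big)\alpha^{-1}+O(\alpha^{-3\delta})
&&(\nu=1),\label{law2}\\
Q&=\frac2\pi\lambda^2\alpha^2\,\big(1+O(\alpha^{-\delta})\big).\label{law3}
\end{align}
The constant $C$ depends on the trajectory, and $C>0$ if $\nu<1$.
\item[b)] If $L=1$ or $\lambda>\lambda_*$, every trajectory learns. For $L=1$
and $\lambda=0$ one has $\eg\sim\pi^{-1}(2/3)^{1/3}\alpha^{-1/3}$.
\item[c)] If $L\ge2$ and $0<\lambda<\lambda_*$, there are exactly two fixed
points: a saddle $P_1$, and an asymptotically stable point $P_2$ with
$\eg>\theta_*/\pi$. The starting points that learn and those attracted to $P_2$
form two nonempty open sets. The remaining points form the stable manifold of
$P_1$, which separates them. At $\lambda=\lambda_*$ the fixed points merge, and
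a nonempty open set of starting points still learns.
\item[d)] If $L\ge2$ and $\lambda=0$, only $P_2$ remains, and it attracts every
trajectory. Any given starting point is also attracted to $P_2$ for all
sufficiently small $\lambda>0$.
\end{itemize}}

Equations (\ref{law1})--(\ref{law3}) are eqs.~(34)--(36) of \cite{ks},
supplied with remainders. For $\delta$ near its upper limit the remainder is
negligible against the leading term, and against both displayed terms if
$2/3<\nu<3/2$.

\section{Coarse grained analysis}

\paragraph{The flow equations.}
Put $b=1/(2L)$ and $c=\sqrt{2/\pi}$. The error indicators
$\chi_l=(1-s_lt_l)/2$ are independent. Their mean is $\eg$, because a random
line through the origin of a plane separates two vectors at angle $\theta$ with
probability $\theta/\pi$. Since $\chi_1s_1=(s_1-t_1)/2$,
\begin{equation}\label{split}
w_1=\Big(\lambda-b-\frac1L\sum_{l>1}\chi_l\Big)s_1+b\,t_1 .
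\end{equation}
The bracket is independent of the first pattern, and $Le$ is binomial. The mean
$g$ of the bracket and the second moment $D=\langle w_1^2\rangle$ are therefore
\begin{equation}\label{gD}
g=\lambda-b-(1-2b)\eg,\qquad D=(\lambda-\eg)^2+2b\,\eg(1-\eg).
\end{equation}
For centred jointly Gaussian $u,v$, regression on $v$ gives
$\langle u\sign v\rangle=c\langle uv\rangle/\langle v^2\rangle^{1/2}$. Hence
$R'=c(g\cos\theta+b)$ and $Q'=2c(g\sqrt Q+bR)+D$. In terms of the transverse
component $S=\sqrt{Q-R^2}$,
\begin{equation}\label{RS}
R'=F(\theta):=cg\cos\theta+cb,\qquad S'=cg\sin\theta+\frac D{2S}.
\end{equation}
The terms containing $g$ are radial and cancel in $\cot\theta=R/S$:
\begin{equation}\label{cot}
(\cot\theta)'=\frac{cb}S-\frac D{2S^2}\cot\theta .
\end{equation}
For $R>0$ and $T=\tan^2\theta$ this is the relaxation equation
\begin{equation}\label{T}
\boxed{\;T'=\frac c{LR}\Big(\frac{LD}{cR}-T\Big).\;}
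\end{equation}

Every trajectory reaches the region where (\ref{T}) applies. Indeed, $g$ and
$D$ are bounded and $D\ge(b/\pi)\sin\theta$, so $S'>0$ whenever $S$ is small.
Thus $S$ stays above a positive constant. The velocity (\ref{RS}) is then
bounded, the solution is global, and $\sqrt Q=O(1+\alpha)$. While $R\le0$,
(\ref{cot}) gives $(\cot\theta)'\ge{\rm const}/(1+\alpha)>0$. So $R$ becomes
positive and remains so. From now on we take $R>0$.

\paragraph{The asymptotic region.}
Let $\lambda>0$ and $\eg\to0$. Then $F\to c\lambda$ and $D\to\lambda^2$, so
$R\sim c\lambda\alpha$. With an integrating factor $W>0$, eq.~(\ref{T}) reads
\begin{equation}\label{W}
(WT)'=\frac{WD}{R^2},\qquad \frac{W'}W=\frac c{LR}\sim\frac\nu\alpha .
\end{equation}
Thus $W=\alpha^{\nu+o(1)}$, and integration gives
$T\le\alpha^{-\min(1,\nu)+o(1)}$. In particular $\theta=O(\alpha^{-\delta})$.

Write $\doteq$ for equality up to a factor $1+O(\alpha^{-\delta})$. Since $F$
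and $D$ are smooth in $\theta$, we now have $R\doteq c\lambda\alpha$ and
$D\doteq\lambda^2$. Then $W'/W=\nu/\alpha+O(\alpha^{-1-\delta})$, so $W$ can be
normalized to satisfy $W\doteq\alpha^\nu$. Equation (\ref{W}) becomes
\begin{equation}\label{key}
(WT)'\doteq\frac\pi2\,\alpha^{\nu-2}.
\end{equation}
Increasing $\delta$ slightly if necessary, we may assume $\delta\ne\nu-1$. Then
\[
WT=\frac\pi2\int_1^\alpha u^{\nu-2}\,du+{\rm const}+O(\alpha^{\nu-1-\delta}).
\]
Dividing by $W$ and using $\pi^2\eg^2=T+O(T^2)$ gives (\ref{law1}) and
(\ref{law2}). The identity $Q=R^2(1+T)$ gives (\ref{law3}). For $\nu<1$ we have
$\pi^2C=\lim WT$, which is positive because $WT$ is positive and increasing.
This proves a).

\paragraph{The pre-asymptotic region.}
It remains to see which trajectories learn. The equations for $R$ and $T$ can
be written
\begin{equation}\label{null}
R'=c\cos\theta\,\big(\lambda-\Lambda(\theta)\big),\qquad
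T'=\frac{cT}{LR^2}\big(X(\theta)-R\big),\qquad X=\frac{LD}{cT}.
\end{equation}
So there is one fixed point for each root of $\Lambda(\theta)=\lambda$ in
$(0,\pi/2)$, located at $R=X(\theta)$.

The rate $c/(LR)$ in (\ref{T}) has a divergent integral, so
$\limsup T\le\limsup LD/(cR)$. Since $S$ is bounded below, two things follow. A
trajectory learns exactly when $R\to\infty$. And if $R$ stays in a compact
subset of $(0,\infty)$, the trajectory stays in a compact subset of the
quadrant $R,S>0$.

In the second situation we use LaSalle's principle \cite{las}: the limit set of
a trajectory confined to a compact set is nonempty, connected and invariant,
and a continuous function that is monotone along the trajectory is constant on
it. If $\Lambda(\theta)=\lambda$ on the limit set, then $\theta$ is constant
there by connectedness and $R=X(\theta)$ by invariance. The trajectory then
converges to a fixed point. Taking $R$ as the monotone function, we obtain:
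\begin{itemize}
\item[($*$)] {\it If $R$ is eventually nondecreasing, the trajectory learns or
converges to a fixed point.}
\end{itemize}
This covers all $\lambda\ge\lambda_*$. For $L=1$ or $\lambda>\lambda_*$ there
is no fixed point, which proves the first assertion of b).

Now let $L\ge2$ and $0\le\lambda\le\lambda_*$. The roots of $\Lambda=\lambda$
are $\theta_1\le\theta_*\le\theta_2$, with equality only at $\lambda_*$. They
give fixed points $P_i$ at $R_i=X(\theta_i)$, except that for $\lambda=0$ we
have $\theta_1=0$ and no $P_1$. For $\lambda>0$ consider
\[
U=\{\theta<\theta_1,\ R>R_1\}.
\]
By (\ref{null}), $R$ increases in $U$, and $T'<0$ on the edge
$\theta=\theta_1$, $R>R_1$. A trajectory in $U$ therefore stays there and
cannot approach a fixed point, so it learns by ($*$). This settles
$\lambda=\lambda_*$, and we assume $\lambda<\lambda_*$ from here on.

The segment $\theta=\theta_1$, $R<R_1$ is crossed only towards larger $\theta$.
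So every trajectory other than $P_1$ eventually stays on one side of
$\theta=\theta_1$. On the side $\theta<\theta_1$, ($*$) applies. On the side
$\theta>\theta_1$ we use
\begin{equation}\label{V}
V=\frac1R+\frac{\ln R}{R_2}+\int_{\tan^2\theta_2}^{T}\frac FD\,dT,\qquad
V'=\frac FR\Big(\frac1{R_2}-\frac1{X(\theta)}\Big),
\end{equation}
where the second formula follows from $R'=F$ and (\ref{T}). To find the sign of
$V'$, note that (\ref{gD}) gives $(1-2b)D=g^2-b^2+2b\lambda(1-\lambda)$ and
$g+b\sec\theta=\lambda-\Lambda$. Hence
\begin{equation}\label{id}
(1-2b)\frac cL\,X=b^2+\frac{2b\lambda(1-\lambda)}T
+\frac{(\Lambda-\lambda)(b\sec\theta-g)}T .
\end{equation}
The middle term is nonincreasing in $\theta$. The last term has the sign of
$\Lambda-\lambda$, because $g\le g(\theta_1)=-b\sec\theta_1<0$. So $X>R_2$ on
$(\theta_1,\theta_2)$, where $F<0$, and $X<R_2$ on $(\theta_2,\pi/2)$, where
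$F>0$. In both cases $V'<0$.

For $\theta>\theta_1$ the integral in (\ref{V}) is nonnegative and vanishes
only at $\theta_2$. The rest of $V$ has its unique minimum at $R_2$ and tends
to $+\infty$ as $R\to0$ or $R\to\infty$. A trajectory that stays in
$\theta>\theta_1$ is thus confined to a compact set. On its limit set $V'=0$,
hence $\Lambda=\lambda$, so it converges to a fixed point. This completes the
proof of the opening assertion of the theorem.

The point $P_2$ is stable, being a strict local minimum of $V$. Its
neighbourhood
\[
G=\{\theta_*<\theta<\pi/2,\ V<V(R_2,\theta_*)\}
\]
is forward invariant, because $V\ge V(R_2,\theta_*)$ on $\theta=\theta_*$. All
trajectories in $G$ therefore converge to $P_2$. At $P_1$ the Jacobian of
(\ref{null}) in the variables $(R,T)$ has determinant $(D/R^3)\,dF/dT<0$, so
$P_1$ is a saddle.

For $\lambda>0$, then, a trajectory learns exactly when it enters $U$, and
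tends to $P_2$ exactly when it enters $G$. Both are open conditions on the
starting point, and all other trajectories tend to $P_1$. This proves c).

\paragraph{The case $\lambda=0$.}
For $L\ge2$ every trajectory lies in $\theta>\theta_1=0$ and so converges to
$P_2$. The flow, $\theta_2$, $R_2$ and $V$ depend continuously on
$\lambda\in[0,\lambda_*)$. Entering $G$ is therefore an open condition on
$\lambda$ too, and d) follows.

For $L=1$ we have $g=-1/2$ and $D=\theta/\pi$, and (\ref{RS}) becomes
\[
R'=\frac c2(1-\cos\theta),\qquad
S'=\frac c{2\sqrt Q}\Big(\frac\theta{\pi c\sin\theta}-S\Big).
\]
We know that $\theta\to0$, and the rate $c/(2\sqrt Q)$ has a divergent
integral. So $S\to S_\infty=1/(\pi c)$ and $(R^3)'\to\frac34cS_\infty^2$. Hence
$\theta^3\sim S_\infty^3/R^3\sim2/(3\alpha)$, the known law of the perceptron
rule \cite{br}. This finishes b) and the proof of the theorem.\hfill$\square$

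\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
$L$&2&5&10\\ \hline
$\lambda_*$&0.045&0.170&0.257\\ \hline
$\theta_*/\pi$&0.162&0.308&0.369\\ \hline
\end{tabular}
\caption{\it The ratio at which the fixed points merge, and the lower bound on
$\eg$ at $P_2$, rounded to three decimals.}\label{tab}
\end{center}
\end{table}

Table \ref{tab} agrees with the numerical work in \cite{ks}, which shows two
fixed points for $L=10$, $\lambda=0.075$ and none for $L=5$, $\lambda=0.2$.

\section{Summary and Discussion}

For unbiased patterns in the thermodynamic limit, and starting points not
collinear with the teacher, the two central conclusions of \cite{ks} come from
the splitting (\ref{split}) and the equation (\ref{T}).

\noindent a) Perfect generalization is possible for every $\lambda>0$. The
update contains a supervised Hebb term of strength $1/(2L)$, while the weights
grow at a speed proportional to $\lambda$. Their ratio sets the exponent. When
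learning occurs, $\eg$ is of order $\alpha^{-1/2}$,
$(\ln\alpha/\alpha)^{1/2}$ or $\alpha^{-1/(2\lambda L)}$, according as
$\lambda L<1$, $\lambda L=1$ or $\lambda L>1$. These are the three cases of the
integral of (\ref{key}).

\noindent b) For $L\ge2$ neither step can be omitted, and for
$0<\lambda<\lambda_*$ success depends on the starting point. The case $a_1=0$
is part d) of the theorem. For $a_2=0$ we have $w_l=a_1s_l$ in unscaled
variables. Then (\ref{cot}) holds with $b=0$ and $D=a_1^2$, so $|\cot\theta|$
cannot grow.

A critical ratio $\lambda_c$ is defined in \cite{ks} as one for which a given
starting point lies on the stable manifold of $P_1$. Entering $U$ and entering
$G$ are both open conditions on $\lambda$. Such a ratio therefore exists
between any value in $[0,\lambda_*)$ that leads to $P_2$ and any that leads to
learning. The numerical integrations of \cite{ks} indicate that it is unique
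for the starting points tested there. We do not prove that observation, and we
do not treat the variant with imperfect recall mentioned at the end of
\cite{ks}.

\section*{Appendix: the thermodynamic limit}

{\it Suppose that the initial $(R,Q)$ converges to a point with $Q>R^2$, and
that initially $\max_i(|B_i|,|J_i|)=o(\sqrt N)$. Then the overlaps generated by
(\ref{step}) converge in probability to the solution of (\ref{flow}), uniformly
on bounded intervals of $\alpha$.}

\medskip
Fix the interval. Stop the process when $(R,Q)$ leaves a compact neighbourhood
$K\subset\{Q>R^2\}$ of the solution. Choose $\mu=\mu_N\to0$ with
$\mu\ge N^{-1/4}$ such that initially all $|B_i|,|J_i|\le\mu\sqrt N$. Put
$m_q=\max(\mu,\max_i|J_i|/\sqrt N)$ after $q$ periods. Condition on the weights
${\bf J}$ at that moment, and set $h_J^l={\bf J}\cdot\bxi^l/\sqrt N$ and
$h_B^l={\bf B}\cdot\bxi^l/\sqrt N$ for the next period. Let $\bar w_l$ be $w_l$
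computed from the signs of these fields.

{\it The weights may be frozen during a period.} By the Berry--Esseen theorem,
for a unit vector ${\bf u}$ the distribution function of ${\bf u}\cdot\bxi$ is
uniformly within $O(\max_i|u_i|)$ of the standard normal one. So each field
lies in $[-2m_q,2m_q]$ with probability $O(m_q)$. The association steps
preceding $\bxi^l$ are independent of it and move ${\bf J}$ by at most
$\lambda L$ in norm. By Chebyshev's inequality they shift its field by more
than $m_q$ with probability at most $\lambda^2L^2/(Nm_q^2)=O(m_q)$. Hence
$w_l=\bar w_l$ for all $l$, except with probability $O(m_q)$.

{\it No single weight becomes large.} Flipping $\xi_i^l$ moves the fields of
pattern $l$ by at most $2m_q$, so it changes $\bar w_l$ with probability
$O(m_q)$. Thus $\langle w_l\xi_i^l\rangle=O(m_q)$. The increments of
$J_i/\sqrt N$ are therefore $O(1/N)$, with conditional mean $O(m_q/N)$. By
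Azuma's inequality and a union bound over $i$ and $q$, the martingale parts all
stay within $\mu$, except with probability $O(N^2e^{-{\rm const}\sqrt N})$.
Outside this event $m_q\le2\mu+O(1/N)\sum_{p<q}m_p$, and Gronwall's inequality
gives $m_q=O(\mu)$ throughout.

{\it The overlaps follow their mean increments.} From (\ref{step}),
\[
N\Delta R=\sum_lw_lh_B^l,\qquad
N\Delta Q=\sum_l(2w_lh_J^l+w_l^2)
+\frac1N\sum_{k\ne l}w_kw_l\,\bxi^k\cdot\bxi^l .
\]
Both have bounded second moments, and the last sum contributes $O(N^{-1/2})$ to
the mean. Replacing $w_l$ by $\bar w_l$ changes the means by $O(\sqrt{m_q})$,
by the Cauchy--Schwarz inequality. As $m_q\to0$, Lindeberg's central limit
theorem makes the fields jointly Gaussian. The remaining terms are almost
everywhere continuous in the fields and uniformly integrable. So the
conditional means equal $L$ times the right sides of (\ref{flow}) up to $o(1)$,
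uniformly on the compact set $K$.

By Doob's inequality the martingale parts of $R$ and $Q$ are uniformly
$O(N^{-1/2})$ in probability. The flow is Lipschitz on $K$, so Gronwall's
inequality keeps the stopped process within $o(1)$ of the solution. With
probability tending to one it is therefore never stopped.\hfill$\square$

\end{document}
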